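# Choosing data before collection: The exact price of selecting sources without outcomes under random distribution shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A researcher can afford outcomes from $s$ of $K$ candidate sources and knows only $L$ covariate means for each. How much worse than the best choice must the researcher's choice be? We answer this question in the Gaussian limit of the random distribution shift model, as $K/s\to\infty$. Let $H=\log\binom Ks$, and let $\Pi(\gamma)\ge1$ solve $\log\Pi+1/\Pi=1+2\gamma$. With $J=O(s)$ datasets already in hand and $L\ge J+s$, the minimax ratio of expected excess risks is $\Pi(H/(L-J-s+1))^{1+o(1)}$. It is attained by maximizing, over sets of sources, the estimated Data Usefulness Coefficient of Zhang and Rothenhäusler. We then compare with procedures that see outcomes, for correctly specified models with $d$ parameters. If $H=O(\min(L,d))$, the minimax ratio of realized excess risk to that of the best set in hindsight is $\Pi(H/\min(L,d))^{1+o(1)}$. If $H=O(L)$ and $s\ge\log(K/s)$, an adaptive pilot study that evaluates $o(K/\log^2(K/s))$ candidates exactly leaves the minimax formula for expected risk unchanged.

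## 1 Introduction

Suppose a health agency wants a prediction model for its population and can pay for patient outcomes at five of a thousand hospitals. Each hospital has reported the means of its covariates. The agency must commit to five hospitals before it sees their outcomes.

Zhang and Rothenhäusler (2025), henceforth ZR, showed that covariate means carry information about this decision when sources are random perturbations of one population. Their Data Usefulness Coefficient (DUC) is the fraction of expected excess risk that one additional dataset removes. It can be estimated by a partial correlation of covariate means.

An estimate for one prespecified dataset does not yet justify the decision. Among many candidates, some match the target's covariates by luck, and selection favors them. The agency also cares about the error it actually incurs, which may rank the sources differently from the expected error. Finally, it may wonder whether to try out some sources before committing.

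The answers involve one function. For $\gamma\ge0$, let $\Pi(\gamma)\ge1$ be the solution of

$$
\log\Pi+\frac1\Pi=1+2\gamma. \tag{1}
$$

To illustrate, the agency has about $e^{29.7}$ possible choices. Our asymptotic formula puts its unavoidable worst-case loss at a factor of about 2 in excess risk with 300 covariate means, about 4 with 100, and about 26 with 30.

**Our contribution.** We work in the Gaussian limit of the random shift model. There are $K$ candidates, of which $s$ are chosen, with $K/s\to\infty$. There are also $J=O(s)$ existing datasets. Put $H=\log\binom Ks$.

- **The exact price of selection.** For every number of covariates $L\ge J+s$, the minimax ratio of expected excess risks is $\Pi(H/(L-J-s+1))^{1+o(1)}$. Maximizing the estimated DUC attains it, with no assumption on how the sources are related (Theorem 1).
- **Competing with hindsight.** For a task of effective dimension $d$ with $H=O(\min(L,d))$, the DUC rule based on $\min(L,d)$ covariates comes within $\Pi(H/\min(L,d))^{1+o(1)}$ of the smallest realized excess risk of any set. This is optimal for correctly specified models (Theorem 2).
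- **The limits of pilot studies.** Suppose the model is correctly specified, $H=O(L)$ and $s\ge\log(K/s)$. A rule that adaptively evaluates $o(K/\log^2(K/s))$ candidates without error obeys the same lower bound on expected risk as a rule that evaluates none (Theorem 3).

**Paper outline.** Section 2 describes the model and Section 3 discusses earlier work. Section 4 determines the price of outcome-free selection, and Section 5 makes the comparisons with outcome-aware procedures. Section 6 gives examples and Section 7 discusses limitations. Proofs are in the Appendix.

**Why we take the worst case over sources.** Random shift describes how a source deviates from the target, but it leaves the dependence between sources open. Some sources may be redundant, while others have errors that cancel. Since this structure is unknown before collection, we ask for guarantees that hold for all of it.

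## 2 Setting

We use the model of ZR. A base distribution $P_f$ of $(X,y)$ is divided into $m$ regions of equal probability. The target $P_0$ and each source $P_k$ reweight the regions by positive weights $W^{(0)}$ and $W^{(k)}$. The weights have mean one and finite variance, and are bounded away from zero. They are i.i.d. across regions and may be dependent across sources.

A set $O$ of $J$ datasets is already available, and $[K]$ indexes the candidates. Dataset $k$ has $n_k$ observations from $P_k$, where $m/n_k\to c_k>0$. Define

$$
\Gamma_{kl}=\operatorname{Cov}\big(W^{(k)}-W^{(0)},\,W^{(l)}-W^{(0)}\big)+c_k\mathbf 1\{k=l\}.
$$

Write $\hat E_k$ for the sample mean in dataset $k$ and $E_0$ for the target mean. The distributional central limit theorem (ZR, Lemma 1, with the Cramér–Wold device) states the following. For a square-integrable vector function $h$, the matrix with columns $\sqrt m(\hat E_kh-E_0h)$ converges to a centered Gaussian matrix with covariance $\operatorname{Var}_f(h)\otimes\Gamma$.

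We apply it jointly to two functions. The first is the vector of $L$ covariates. As in ZR, these are uncorrelated with unit variance under $P_f$, and their target means are known. The second is the gradient $\psi$ of the loss at the minimizer of the $P_f$-risk.

Let $\hat\theta_k$ minimize the empirical risk of dataset $k$, and let $\Omega$ be the Hessian of the $P_f$-risk at its minimizer. For weights $\beta$ summing to one, the expansions in Appendix A.3 of ZR show, under their smoothness conditions, that $\sum_k\beta_k\hat\theta_k$ has target excess risk

$$
\tfrac12\Big\|\Omega^{-1/2}\sum_k\beta_k(\hat E_k\psi-E_0\psi)\Big\|^2+o_P(1/m).
$$

For nonnegative weights, weighted empirical risk minimization has the same expansion. Let $\lambda_i$ be the nonzero eigenvalues of $\Omega^{-1/2}\operatorname{Var}_f(\psi)\Omega^{-1/2}$, normalized to sum to one. Letting $m\to\infty$ and dropping a factor that cancels from all ratios gives the following experiment.

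**The limit experiment.** The matrices $Z$ and $G'$ are independent, each with i.i.d. $N(0,\Gamma)$ rows. The matrix $Z$ has $L$ rows and contains the observed covariate discrepancies. The unobserved estimation errors are

$$
G=AZ+(\mathrm{Id}-AA^\top)^{1/2}G',
$$

where $A$ contains the correlations between the normalized gradient and the covariates. The rows $G_i$ are again i.i.d. $N(0,\Gamma)$. The *realized* and *expected* excess risks of $\beta$ are

$$
\mathcal E(\beta)=\sum_i\lambda_i(G_i\beta)^2,\qquad R(\beta)=\beta^\top\Gamma\beta .
$$

All our theorems concern this experiment. Thus $m\to\infty$ before the other dimensions grow, as in Proposition 1 of ZR.

We call $(\lambda,A)$ the *task* and $d=\lfloor1/\max_i\lambda_i\rfloor$ its *effective dimension*. A task is *correctly specified* if $A=0$ and $\lambda_1=\dots=\lambda_d=1/d$. This holds for a regular $d$-parameter likelihood model containing $P_f(y\mid x)$, because its score has conditional mean zero and satisfies the information identity.

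**Selection rules.** Let $\mathcal B$ be the set of weights that sum to one and are supported on $O\cup S$ for some $S\subset[K]$ with $|S|=s$. An *outcome-free rule* is a possibly randomized map from $Z$ to such a set and weight vector. It may depend on the task and on the $c_k$. The two benchmarks are

$$
R^*=\min_{\beta\in\mathcal B}R(\beta),\qquad \mathcal E^*=\min_{\beta\in\mathcal B}\mathcal E(\beta).
$$

The first belongs to an oracle that knows $\Gamma$. The second belongs to an oracle that trains on every set with every weighting and evaluates each result on the target.

**Remark 1 (Every covariance occurs).** Up to a positive scalar, every positive definite $\Gamma$ arises from the model. Take $W^{(0)}=1$, $c_k=t\lambda_{\min}(\Gamma)$ and $W=\mathbf 1+\sqrt t\,(\Gamma-\lambda_{\min}(\Gamma)\mathrm{Id})^{1/2}\xi$, where $\xi$ has independent random signs and $t$ is small. Suprema over $\Gamma$ therefore range over all positive definite matrices. They include the worst case over sample sizes.

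**Notation.** Throughout, limits are taken along sequences with $K/s\to\infty$ and $J=O(s)$. The budget $s$ may stay bounded unless stated otherwise.

| Notation | Description |
|---|---|
| $\kappa=K/s$ | Candidates per purchase |
| $H=\log\binom Ks$ | Log number of possible choices |
| $p=J+s$ | Datasets used for training |
| $\nu=L-p+1$ | Residual degrees of freedom |
| $R(S)$ | Minimum of $R$ over weights on $O\cup S$ that sum to one |

## 3 Related work

**Random distribution shift.** The model is due to Jeong and Rothenhäusler (2022), and Jin, Egami and Rothenhäusler (2025) give empirical support for it. Jeong and Rothenhäusler (2024) weight a fixed collection of sources by least squares on covariate means. ZR introduce the DUC and prove asymptotic normality of its estimate for a fixed candidate. Later work treats target summaries (Zhang and Rothenhäusler, 2026) and combinations of systematic and random shift (Jin and Rothenhäusler, 2026). We know of no previous guarantee in this model for a set selected from many candidates, and no lower bound for selection rules.

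**Source selection and design.** Shen, Raji and Chen (2024) study distance-based heuristics. Abadie and Zhao (2021) and Egami and Lee (2024) choose sites by matching observed characteristics. Harding, Singh and Kandasamy (2026) study minimax budget allocation when sources differ in group composition. Kovačević et al. (2026) predict the value of private datasets in high-dimensional regression. Greedy selection with known second moments is analyzed by Das and Kempe (2011) and Mussmann (2026). Our concern is the loss caused by not knowing the second moments or the realized errors.

**Sparse regression and planted models.** Choosing one of $e^H$ predictors from $L$ observations is known to cost order $\sqrt{H/L}$ (Juditsky, Rigollet and Tsybakov, 2008). Verzelen (2012) shows that minimax risks in sparse regression grow exponentially in $H/L$. These results anticipate the two ends of $\Pi$, up to constants.

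Our upper bound for expected risk uses the standard union bound for sparse Wishart eigenvalues (see Blanchard, Cartis and Tanner, 2011). Our main lower bound uses a negatively spiked Wishart model and a truncated second moment, a method developed for detection in that model by Perry et al. (2018). The failure of partial recovery is an all-or-nothing phenomenon of the kind found by Reeves, Xu and Zadik (2019) and Niles-Weed and Zadik (2020). To our knowledge, the new elements are the exact minimax ratio over all covariances, the comparison with hindsight, and the lower bound under adaptive pilots.

## 4 Measuring the price of outcome-free selection

Let $Z_{(r)}$ consist of the first $r\le L$ rows of $Z$, and define

$$
\hat R_r(\beta)=\frac1r\|Z_{(r)}\beta\|^2,\qquad \hat\beta_r=\arg\min_{\beta\in\mathcal B}\hat R_r(\beta).
$$

Ties between sets are broken in a fixed order. We call $\hat\beta_r$ the *DUC rule*.

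To explain the name, let $J\ge1$. The usefulness of a set $S$ is $1-R(S)/R(\emptyset)$, and the rule maximizes its plug-in estimate. When $s=1$ and $O$ contains a target sample, this estimate is the squared partial correlation of ZR, computed without an intercept. The rule requires neither $m$ nor the sample sizes.

**Theorem 1 (The DUC rule is minimax).** *Let $K/s\to\infty$, $J=O(s)$ and $L\ge J+s$. For every $\eta\in(0,1)$:*

*(a) The DUC rule satisfies*

$$
\sup_\Gamma P\Big(R(\hat\beta_L)>\Pi(H/\nu)^{1+\eta}R^*\Big)\to0.
$$

*(b) With the infimum over all outcome-free rules,*

$$
\inf_{\tilde\beta}\sup_\Gamma P\Big(R(\tilde\beta)\ge\Pi(H/\nu)^{1-\eta}R^*\Big)\to1.
$$

We summarize such a pair of statements by saying that the minimax ratio is $\Pi(H/\nu)^{1+o(1)}$. Expanding (1) gives three regimes.

**Corollary 1.** *Under the assumptions of Theorem 1, the minimax ratio is*

- *$1+(2+o(1))\sqrt{H/L}$, if $H=o(L)$;*
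- *$\Pi(\gamma)+o(1)$, if $H/L\to\gamma\in(0,\infty)$;*
- *$K^{2s/\nu+o(1)}$, if $L$, $J$ and $s$ are fixed.*

Intuitively, the luckiest of $e^H$ sets can look better than it is by a factor of $\Pi$, and by no more. Conversely, a set whose true advantage is slightly below $\Pi$ can hide among the lucky ones. The lower bound must also rule out finding a useful part of that set.

**Remark 2.** ZR suggest that regularization may be needed when candidates outnumber covariates. For selecting $s$ sources, Theorem 1 allows $K$ to be far larger than $L$, and no regularization improves the worst-case ratio at the precision of the theorem.

**Remark 3.** When $H=O(L)$, the lower bound uses only moderate shifts. All candidates have the same sample size, and each has shift variance at most $\Pi(H/L)-1$ times its sampling variance.

## 5 Comparison with outcome-aware selection

### 5.1 The best choice in hindsight

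The hindsight oracle has two advantages over the DUC rule. It is not misled by lucky covariates, and it profits from lucky outcomes. Bounding these separately suggests the ratio $\Pi(H/L)\,\Pi(H/d)$. In fact, only the larger factor has to be paid.

**Theorem 2 (The price relative to hindsight).** *Let $K/s\to\infty$ and $J=O(s)$. Put $r=\min(L,d)$ and assume $H=O(r)$. For every $\eta\in(0,1)$:*

*(a) Uniformly over tasks of effective dimension $d$,*

$$
\sup_\Gamma P\Big(\mathcal E(\hat\beta_r)>\Pi(H/r)^{1+\eta}\mathcal E^*\Big)\to0.
$$

*(b) For correctly specified tasks, with the infimum over all outcome-free rules,*

$$
\inf_{\tilde\beta}\sup_\Gamma P\Big(\mathcal E(\tilde\beta)\ge\Pi(H/r)^{1-\eta}\mathcal E^*\Big)\to1.
$$

The theorem relies on the defining feature of random shift, that covariate discrepancies and estimation errors have the same law across sources. The luck available to the oracle is therefore also present in $r$ covariates, although it falls on different sets. One consequence is that the oracle's performance can be predicted before collection, even when its choice cannot.

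**Corollary 2 (Covariates predict the hindsight optimum).** *Under the assumptions of Theorem 2, let the task be correctly specified with $d\le L$. Uniformly in $\Gamma$,*

$$
\hat R_d(\hat\beta_d)/\mathcal E^*=1+O_P(d^{-1/2}).
$$

### 5.2 Pilot studies

An *$N$-pilot rule* first sees $Z$ and then inspects $N$ candidates, one at a time. At every stage it knows the columns of $G$ for the existing and inspected datasets, and the exact entries of $\Gamma$ among them. Thus it can compute the realized and expected risk of any combination of these datasets. Each inspection may depend on everything seen so far. The rule finally outputs any element of $\mathcal B$.

With $N=K$, such a rule attains $R^*$. The next theorem shows that, for $s\ge\log\kappa$, a pilot must come within a squared logarithmic factor of that size to improve the minimax formula.

**Theorem 3 (Pilots do not lower the price).** *Let $K/s\to\infty$, $J=O(s)$ and $H=O(L)$, and let the task be correctly specified. Assume either*

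1. *$s\ge\log\kappa$ and $N=o(K/\log^2\kappa)$, or*
2. *$s\to\infty$ and $N\le K\kappa^{-a}$ for a fixed $a>0$.*

*For every $\eta\in(0,1)$, with the infimum over all $N$-pilot rules,*

$$
\inf_{\tilde\beta}\sup_\Gamma P\Big(R(\tilde\beta)\ge\Pi(H/L)^{1-\eta}R^*\Big)\to1.
$$

*If also $d/L\to\infty$, the same holds with $\mathcal E$ and $\mathcal E^*$ in place of $R$ and $R^*$.*

The obstacle is that sources can be valuable jointly, because their shifts cancel, while any small part of the group has almost no advantage. A pilot that finds a few members learns too little to locate the rest.

## 6 Examples

**Example 1 (how many covariates are needed).** By Corollary 1, a worst-case factor $t>1$ requires asymptotically $L=2H/(\log t+1/t-1)$ covariates.

| Tolerated factor $t$ | 1.1 | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| Required $L/H$ | 454 | 27.7 | 10.4 | 3.14 | 1.43 |

**Example 2 (reporting the selected set).** Let $H=O(L)$. By Lemma 1 below, $\Pi(H/L)^{1+\eta}\hat R_L(\hat\beta_L)$ bounds the expected risk of the selected set with probability tending to one. The argument leading to (8), applied to $Z$, shows that the exponent cannot be taken below one. This is so even for independent candidates of equal quality.

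**Example 3 (ranking by distance).** Let $J=0$ and $s\ge2$, and give every candidate $\Gamma_{kk}=1$. Let the members of one $s$-set have pairwise covariance $-(1-v)/(s-1)$, and set all other covariances to zero. That set has risk $v/s$, whereas every disjoint set has risk $1/s$. Letting $v\to0$ shows that a ranking based only on each source's expected squared distance from the target has an unbounded worst-case ratio.

## 7 Discussion

Under random shift, the worst-case cost of choosing sources before seeing outcomes is governed by the log number of choices per covariate. Maximizing the estimated DUC attains this cost. Under the conditions of Theorem 2, with $d\ge L$, the same cost covers the comparison with hindsight.

The results have several limitations. They concern the Gaussian limit for smooth parametric losses, and we do not quantify how large $m$ must be relative to $K$ and $L$. They are worst-case statements, so pilots or regularization may help for particular covariances. The DUC rule searches over all $s$-sets, and we make no claim about fast algorithms. We have not determined the exact ratio for bounded $K/s$, or the hindsight ratio when $H/\min(L,d)\to\infty$.

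# Appendix

## A Details of main results

Constants $C,C_1,c$ depend only on $\eta$ and on the constants in the $O(\cdot)$ assumptions. "With high probability" means with probability tending to one, uniformly in $\Gamma$ and the task. The $O_P$ terms are uniform in the same sense. Since $\eta$ is arbitrary, it suffices to prove each theorem with a fixed multiple of $\eta$. Lemmas 1–5 are stated and proved in Appendix B.

We have $s\log\kappa\le H\le s\log(e\kappa)$, so $H\to\infty$ and $p=o(H)$. Put $\phi(x)=(x-1-\log x)/2$, so that $\phi(1/\Pi(\gamma))=\gamma$.

The function $\log\Pi$ is the inverse of the increasing convex function $t\mapsto(t-1+e^{-t})/2$ on $[0,\infty)$, which is at most $t^2/4$. Hence $\log\Pi$ is concave, vanishes at zero, and satisfies

$$
\Pi((1+\eta)\gamma)\le\Pi(\gamma)^{1+\eta},\qquad \Pi((1-\eta)\gamma)\ge\Pi(\gamma)^{1-\eta},\qquad \log\Pi(\gamma)\ge2\sqrt\gamma. \tag{2}
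$$

Also $\log\Pi(\gamma)\sim2\sqrt\gamma$ as $\gamma\to0$, and $\log\Pi(\gamma)\sim2\gamma$ as $\gamma\to\infty$. If $\gamma=H/r$ is bounded, a factor $1+o_P(\sqrt\gamma)$ equals $\Pi(\gamma)^{o_P(1)}$ and is negligible. This includes every factor $1+O_P(r^{-1/2})$.

We write

$$
V(S)=1/R(S)=\mathbf 1^\top\Gamma_{O\cup S}^{-1}\mathbf 1=\max_{\operatorname{supp}w\subset O\cup S}\{2\cdot\mathbf 1^\top w-w^\top\Gamma w\}.
$$

### A.1 Hidden set construction

Let $n$ be a number of rows with $\gamma=H/n$ bounded. Put

$$
v=1/\Pi((1-\eta)\gamma),\qquad \omega=1-v,\qquad e_S=\mathbf 1_S/\sqrt s .
$$

Then $v$ is bounded away from zero and $n\phi(v)=(1-\eta)H$. Since $\phi(v)\ge\omega^2/4$, we have $n\omega^2\le4H$. Also $\omega\le\log(1/v)\le\log\Pi(\gamma)$.

Draw an $s$-set $S^\circ$ uniformly and give the candidates covariance $\mathrm{Id}-\omega e_{S^\circ}e_{S^\circ}^\top$. We may take $c_k=v$ for every candidate, up to the common scalar of Remark 1, so sample sizes reveal nothing about $S^\circ$. Make the existing datasets independent of each other and of the candidates, with $\sum_{k\in O}1/\Gamma_{kk}\le1/n$. Their columns then act as auxiliary randomness.

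If $|T|=s$ and $|T\cap S^\circ|=qs$, the Sherman–Morrison formula gives

$$
V(T)=\sum_{k\in O}\frac1{\Gamma_{kk}}+s+\frac{s\omega q^2}{1-\omega q}.
$$

In particular $V(S^\circ)\ge s/v$. Therefore

$$
\log\frac{R(T)}{R^*}\ge\log\frac1v-\frac{\omega q^2}{v}-\frac1n\ge(1-\eta-Cq^2-o(1))\log\Pi(\gamma). \tag{3}
$$

Let $P_S$ be the law of the $n\times K$ candidate matrix $Z$ given $S^\circ=S$, and let $Q$ be the standard Gaussian law. With $t=\omega/v$, the likelihood ratio is

$$
\Lambda_S=\frac{dP_S}{dQ}=(1+t)^{n/2}\exp\big(-t\|Ze_S\|^2/2\big).
$$

Call $S$ *typical* if $\big|\|Ze_S\|^2/(nv)-1\big|\le H^{1/4}/\sqrt n$. Under $P_S$ we have $\|Ze_S\|^2/v\sim\chi^2_n$, so $S$ is typical with probability at least $1-2/\sqrt H$. For typical $S$,

$$
\log\Lambda_S=(1-\eta)H+\frac\omega2\Big(n-\frac{\|Ze_S\|^2}v\Big)\le(1-\eta)H+H^{3/4}. \tag{4}
$$

Set $\tilde\Lambda_S=\Lambda_S\mathbf 1\{S\text{ typical}\}$. For independent uniform $s$-sets $S,S'$, define

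$$
D_j=E_{S,S'}\left[\binom{|S\cap S'|}{j}E_Q\big[\tilde\Lambda_S\tilde\Lambda_{S'}\big]\right].
$$

Lemma 4 bounds $D_j$. Lemma 5 uses it to bound the chance of listing $j$ members of $S^\circ$.

### A.2 Proof of Theorem 1

By passing to subsequences, we may assume that $H/\nu$ is bounded or tends to infinity. For the lower bounds, it suffices to prove that the probability tends to one on average over a prior on $\Gamma$, uniformly over rules.

**Case 1: $H/\nu$ is bounded.** Here $L/\nu\to1$, so by (2) we may replace $\nu$ with $L$.

For (a), let $\beta^*$ attain $R^*$. By Lemma 1(ii), with high probability,

$$
R(\hat\beta_L)\le\Pi(H/L)^{1+\eta}\hat R_L(\hat\beta_L)\le\Pi(H/L)^{1+\eta}\hat R_L(\beta^*).
$$

The claim follows because $\hat R_L(\beta^*)/R^*\sim\chi^2_L/L$.

For (b), use the construction of A.1 with $n=L$, and let $T$ be the selected set. Fix $\varepsilon\in(0,1)$ and put $j=\lceil\varepsilon s\rceil$. Apply Lemma 5 to the list of all $j$-subsets of $T$, which has at most $2^s$ members. The first bound of Lemma 4 gives

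$$
P(|T\cap S^\circ|\ge\varepsilon s)\le2/\sqrt H+\big(8\kappa^{-\eta\varepsilon/2}\big)^{s/2}\to0.
$$

Since $R(\tilde\beta)\ge R(T)$, inequality (3) proves (b) once $C\varepsilon^2\le\eta$.

**Case 2: $H/\nu\to\infty$.** Here $L=o(H)$ and $\log\Pi(H/\nu)\sim2H/\nu$.

For (a), we use the following bound for an $L\times p$ standard Gaussian matrix $\Xi$:

$$
P(\sigma_{\min}(\Xi)^2\le Lx)\le(eL\sqrt x/\nu)^\nu\le e^Lx^{\nu/2}.
$$

For $p\ge2$ it follows from Proposition A.3 of Halko, Martinsson and Tropp (2011). For $p=1$ it follows from the chi-square Chernoff bound.

For each $S$, the columns of $Z$ in $O\cup S$ have the form $\Xi\Gamma_{O\cup S}^{1/2}$. Take $x=\exp(-2(1+\eta)H/\nu)$. A union bound gives $\hat R_L\ge xR$ on $\mathcal B$, except with probability $e^{L-\eta H}\to0$. Since $\hat R_L(\hat\beta_L)\le\hat R_L(\beta^*)=O_P(R^*)$, part (a) follows.

For (b), we use a second construction, which hides the weights as well as the set. Put $v=\exp(-2(1-\eta)H/\nu)$. Given $S$, let $k_S$ be its largest element. Let all columns of $Z$ other than $k_S$ be independent standard Gaussian vectors, and let $U$ collect the $p-1$ of them that lie in $O\cup S$. Define column $k_S$ by

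$$
z=-Ua+\sqrt v\,\zeta,
$$

where $\zeta$ is an independent standard Gaussian vector. This specifies a positive definite $\Gamma$ for each $(S,a)$. Draw $S^\circ$ uniformly and draw $a$ uniformly from $[p^{-1/2},2p^{-1/2}]^{p-1}$. The family is compact, so one small common value of the $c_k$ serves all its members.

*The value of a set.* Extend $a$ by zeros. Then

$$
w^\top\Gamma w=\sum_{k\ne k_S}(w_k-a_kw_{k_S})^2+vw_{k_S}^2.
$$

If $k_S\notin T$, then $V(T)=p$. Otherwise, substituting $w_k-a_kw_{k_S}$ for the free variables gives

$$
V(T)=p-1+\frac{\big(1+\sum_{k\in O\cup T}a_k\big)^2}{v+\sum_{k\in S\setminus T}a_k^2}.
$$

Hence $V(S)\ge p/v$. If $|S\setminus T|\ge\eta s/4$, then $V(T)\le p+36p^2/(\eta s)\le Cp$, and so

$$
R(T)/R^*\ge1/(Cv). \tag{5}
$$

*The likelihood ratio.* For the rest of this proof, let $\Lambda_S$ be the likelihood ratio of the mixture over $a$ against the standard Gaussian law $Q$ of all columns. The density of $a$ is at most $C^p$ times the $N(0,\mathrm{Id}/p)$ density. Under the latter prior, $z$ given $U$ is $N(0,UU^\top/p+v\,\mathrm{Id})$. Bounding this density by its maximum yields

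$$
\Lambda_S\le C^p\,v^{-\nu/2}\det(U^\top U/p)^{-1/2}e^{\|z\|^2/2}.
$$

Under the mixture for $S$, we have $E\|z\|^2\le5L$. By Bartlett's decomposition, $\det(U^\top U)$ is a product of independent $\chi^2_k$ variables, $k=\nu+1,\dots,L$. Since $E(\chi_k^2)^{-1/2}\le2/\sqrt k$ for $k\ge2$,

$$
E\det(U^\top U/p)^{-1/2}\le2^p(p^{p}/p!)^{1/2}\le(2\sqrt e)^p.
$$

Markov's inequality now gives $\log\Lambda_{S^\circ}\le(1-\eta)H+O_P(L)$. This is at most $(1-\eta/2)H$ with high probability.

For fixed $T$, the fraction of sets $S$ with $|S\setminus T|<\eta s/4$ is at most $2^s\kappa^{-(1-\eta/4)s}$. Changing measure to $Q$, any selected set $T$ therefore satisfies

$$
P(|S^\circ\setminus T|<\eta s/4)\le o(1)+e^{(1-\eta/2)H}\,2^s\kappa^{-(1-\eta/4)s}\to0.
$$

Together with (5), this proves (b). ∎

### A.3 Proof of Theorem 2 and Corollary 2

Put $\gamma=H/r$ and $\hat M=\hat R_r(\hat\beta_r)$. Let $\mu$ be the deterministic number in Lemma 2.

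**Part (a).** The vector $\lambda$ lies in the polytope $\{x:0\le x_i\le1/r,\ \sum_ix_i=1\}$. Its vertices are the uniform distributions on $r$-element sets $I$. Hence there are probabilities $\pi_I$ with

$$
\mathcal E(\beta)=\sum_I\pi_I\,\frac1r\sum_{i\in I}(G_i\beta)^2.
$$

Let $M_I$ be the minimum over $\mathcal B$ of the inner average. Then $\mathcal E^*\ge\sum_I\pi_IM_I$, and each $M_I$ has the law of $\hat M$. By convexity and Lemma 2,

$$
E(1-\mathcal E^*/\mu)_+\le\sum_I\pi_IE(1-M_I/\mu)_+=E(1-\hat M/\mu)_+\le Cr^{-1/2}.
$$

Lemma 2 also gives $\hat M/\mu=1+O_P(r^{-1/2})$. Therefore

$$
\hat M\le(1+O_P(r^{-1/2}))\,\mathcal E^*. \tag{6}
$$

By Lemma 3 and Lemma 1(ii), with high probability,

$$
\mathcal E(\hat\beta_r)\le(1+O_P(r^{-1/2}))\,\Pi(\gamma)^{1+\eta}\hat M. \tag{7}
$$

Combining (6) and (7) proves (a).

**Corollary 2.** Here $r=d$, and $\mathcal E^*$ has the same law as $\hat M$. By Lemma 2, both equal $\mu(1+O_P(d^{-1/2}))$.

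**Part (b).** For fixed $\Gamma$, the matrix $G$ is independent of $\tilde\beta$. Thus $\mathcal E(\tilde\beta)/R(\tilde\beta)$ and $\mathcal E(\beta^*)/R^*$ both have law $\chi^2_d/d$. If $L\le d$, the claim follows from $\mathcal E^*\le\mathcal E(\beta^*)$ and Case 1 of Theorem 1(b).

Suppose $d<L$. Give the candidates identity covariance, and choose the existing datasets as in A.1 with $n=d$. Every $\beta\in\mathcal B$ has $R(\beta)\ge1/(s+1/d)$, so

$$
\mathcal E(\tilde\beta)\ge(1-O_P(d^{-1/2}))/s.
$$

The candidate columns of $G$ have law $Q$. Evaluate $\tilde\Lambda_S$ at these columns and put $Y=E_S\tilde\Lambda_S$. Then $E_QY\to1$, and $E_QY^2=D_0\le4^s$ by Lemma 4. By Cauchy–Schwarz, $Q(Y>0)\ge e^{-o(H)}$.

On $\{Y>0\}$ some set is typical, so $F=\min_S\|Ge_S\|$ is at most $\sqrt{dv}\,(1+o(\sqrt\gamma))$. We upgrade this to a high-probability bound by concentration, as in Frieze (1990). The function $F$ is 1-Lipschitz, so $Q(F\le EF-x)\le e^{-x^2/2}$ and $\operatorname{Var}F\le1$. The first inequality forces

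$$
EF\le\sqrt{dv}\,(1+o(\sqrt\gamma))+o(\sqrt H).
$$

Since $H=d\gamma$ and $v$ is bounded below, the weights $\mathbf 1_S/s$ give

$$
\mathcal E^*\le\frac{F^2}{ds}\le\frac vs\,(1+o_P(\sqrt\gamma)). \tag{8}
$$

Finally, $1/v\ge\Pi(\gamma)^{1-\eta}$ by (2). ∎

### A.4 Proof of Theorem 3

Use the construction of A.1 with $n=L$. We may make the rule inspect its final selection as well. This replaces $N$ by $N+s$, which preserves assumption 1, and preserves assumption 2 with a smaller $a$. We may also assume that exactly $N$ distinct candidates are inspected.

**From a pilot to a list.** Let $b_i\in\{0,1\}$ indicate whether the $i$th inspected candidate lies in $S^\circ$. The covariance among the inspected candidates is $\mathrm{Id}-(\omega/s)bb^\top$.

Given $S^\circ$, the matrix $G$ is independent of $Z$, and each inspected index is determined by earlier information and the rule's randomization. Conditionally on $(Z,S^\circ)$ and the past, the next revealed column therefore has its usual Gaussian conditional law. That law depends only on the earlier columns and on the indicators up to the current one.

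We can thus generate the revealed columns and the rule's randomization from a variable $\xi$ independent of $(Z,S^\circ)$. The $i$th inspected candidate is then a function of $(Z,\xi,b_1,\dots,b_{i-1})$.

Put $j=\lceil s/\log\kappa\rceil$. For each $j$-subset of the $N$ positions, run the rule with indicators equal to one exactly at those positions, and record the $j$ candidates inspected there. This gives a list of at most $\binom Nj$ sets, determined by $(Z,\xi)$.

If the actual run finds at least $j$ members of $S^\circ$, one of the simulated runs agrees with it up to its $j$th success. In that case the list contains a subset of $S^\circ$.

**Bounding the list.** Let $\varepsilon=j/s$, so that $1/\log\kappa\le\varepsilon\le1/\log\kappa+1/s$. By the second bound of Lemma 4 and $\binom xj\le(ex/j)^j$,

$$
\binom NjD_j\le\left[\frac{e^2N}{K\varepsilon^2}\,\kappa^{C\varepsilon}\exp\big(\kappa^{-\eta/4}/\varepsilon\big)\right]^j\le\left[C_1\frac NK\,\kappa^{C/s}\log^2\kappa\right]^j.
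$$

The last bracket tends to zero under either assumption. By Lemma 5, with high probability the pilot finds fewer than $j$ members of $S^\circ$. The selected set then has overlap $q<\varepsilon\to0$, and (3) proves the claim for $R$.

If $d/L\to\infty$, apply Lemma 1(i) to $G$. With high probability, $|\mathcal E/R-1|\le C\sqrt{H/d}=o(\sqrt{H/L})$ on all of $\mathcal B$. This transfers the claim to $\mathcal E$. ∎

## B Proofs of supporting results

### B.1 Uniform control of estimated risks

**Lemma 1.** *Let $\gamma=H/r$ be bounded and fix $\eta\in(0,1]$.*

*(i) With high probability, $|\hat R_r/R-1|\le C\sqrt\gamma$ on $\mathcal B$.*

*(ii) With high probability, $R\le\Pi(\gamma)^{1+\eta}\hat R_r$ on $\mathcal B$.*

*(iii) Eventually, $R\le C\hat R_r$ on $\mathcal B$ with probability at least $1-e^{-cr}$.*

*Proof.* For fixed $S$, the ratio $\hat R_r(\beta)/R(\beta)$ equals $\|\Xi x\|^2/r$. Here $\Xi$ is an $r\times p$ standard Gaussian matrix and $x$ is a unit vector determined by $\beta$.

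With probability at least $1-2e^{-y^2/2}$, all singular values of $\Xi$ are within $\sqrt p+y$ of $\sqrt r$ (Davidson and Szarek, 2001, Theorem II.13). Take $y=2\sqrt H$. Except with probability $2e^{-H}$, every $S$ then satisfies $\|\Xi^\top\Xi/r-\mathrm{Id}\|\le C\sqrt\gamma$. This is (i).

For fixed $\delta\in(0,1)$, take a $\delta$-net of the unit sphere with at most $(3/\delta)^p=e^{o(H)}$ points. The Chernoff bound states that $P(\chi^2_r\le rx)\le e^{-r\phi(x)}$ for $x\le1$. Apply it with $x=1/\Pi((1+\eta/2)\gamma)$ to every net point and every $S$. The total failure probability is at most $e^{-\eta H/2+o(H)}$.

Passing from the net to the sphere changes the quadratic form by at most $2\delta C\sqrt\gamma$. By (2),

$$
\hat R_r/R\ge\Pi(\gamma)^{-1-\eta/2}-2\delta C\sqrt\gamma\quad\text{on }\mathcal B.
$$

Again by (2),

$$
\Pi(\gamma)^{-1-\eta/2}-\Pi(\gamma)^{-1-\eta}\ge\eta\sqrt\gamma\,\Pi(\gamma)^{-1-\eta}.
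$$

Since $\Pi(\gamma)$ is bounded, a small enough fixed $\delta$ gives (ii).

The argument used only that there are at most $e^H$ sets and that $p=o(H)$. It therefore remains valid with $H$ replaced by $\gamma_0r$, where $\gamma_0$ is a constant upper bound for $\gamma$. Taking $\eta=1$ gives (iii). ∎

### B.2 Concentration of the minimum

**Lemma 2.** *Let $H=O(r)$ and $\hat M=\min_{\mathcal B}\hat R_r$. There is a deterministic $\mu>0$, depending on $\Gamma$ and the dimensions, such that*

$$
E\min\{1,|\hat M/\mu-1|\}\le Cr^{-1/2}.
$$

*Proof.* By Lemma 1(iii) and a chi-square tail bound, with probability at least $1-2e^{-cr}$ we have $R\le C\hat R_r$ on $\mathcal B$ and $\hat R_r(\beta^*)\le2R^*$. On this event $\hat M\ge R^*/C$, and $\hat M$ equals

$$
M'=\min\{\hat R_r(\beta):\beta\in\mathcal B,\ R(\beta)\le2CR^*\}.
$$

Write $Z_{(r)}=\Xi\Gamma^{1/2}$ with $\Xi$ standard Gaussian. Then $\sqrt{M'}$ is a Lipschitz function of $\Xi$ with constant $\sqrt{2CR^*/r}$. By the Gaussian Poincaré inequality, its variance is at most $2CR^*/r$.

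Put $\sqrt\mu=E\sqrt{M'}$. Eventually $\mu\ge R^*/(4C)$, so $E|\sqrt{M'/\mu}-1|=O(r^{-1/2})$. Conclude from $\min\{1,|x-1|\}\le3|\sqrt x-1|$ and $P(\hat M\ne M')\le2e^{-cr}$. ∎

### B.3 Realized risk of the selected set

**Lemma 3.** *If $r\le\min(L,d)$ and $H=O(r)$, then*

$$
\mathcal E(\hat\beta_r)\le(1+O_P(r^{-1/2}))\max\{R(\hat\beta_r),\hat M\}.
$$

*Proof.* Let $A_r$ consist of the first $r$ columns of $A$, and put $B=(\mathrm{Id}-A_rA_r^\top)^{1/2}$. We can write $G=A_rZ_{(r)}+BG''$, where $G''$ is independent of $Z_{(r)}$ and has i.i.d. $N(0,\Gamma)$ rows.

The rule depends only on $Z_{(r)}^\top Z_{(r)}$. Condition on this matrix. By rotational invariance, $Z_{(r)}\hat\beta_r$ is uniform on the sphere of radius $(r\hat M)^{1/2}$. Thus $G\hat\beta_r$ has the law of

$$
\sqrt{\hat M}\,\frac{\sqrt r}{\|\zeta\|}A_r\zeta+\sqrt{R(\hat\beta_r)}\,B\zeta',
$$

for independent standard Gaussian vectors $\zeta,\zeta'$.

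Put $\Delta=\operatorname{diag}(\lambda)$ and $\tau=\max\{R(\hat\beta_r),\hat M\}$. We have $E\|\Delta^{1/2}A_r\zeta\|^2\le1$ and $\sqrt r/\|\zeta\|=1+O_P(r^{-1/2})$. Replacing the latter factor by one therefore changes $\sqrt{\mathcal E(\hat\beta_r)}=\|\Delta^{1/2}G\hat\beta_r\|$ by $O_P(\sqrt{\tau/r})$.

After this replacement, the vector inside the norm is centered Gaussian with covariance at most $\tau\Delta$. Its squared norm has mean at most $\tau$ and variance at most $2\tau^2\sum_i\lambda_i^2\le2\tau^2/r$. Chebyshev's inequality finishes the proof. ∎

### B.4 Second moments of the hidden set model

**Lemma 4.** *In the construction of A.1, eventually, for all $0\le j\le s$,*

$$
D_j\le4^s\kappa^{-\eta j/2}\qquad\text{and}\qquad D_j\le\binom sj\kappa^{-j+Cj^2/s}\exp\big(s\kappa^{-\eta/4}\big).
$$

*Proof.* Let $i=|S\cap S'|$ and $q=i/s$. Under $Q$, corresponding entries of $Ze_S$ and $Ze_{S'}$ are standard Gaussian with correlation $q$. A bivariate Gaussian integral gives, for $\alpha>0$,

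$$
E_Q(\Lambda_S\Lambda_{S'})^\alpha=\left[\frac{(1+t)^{2\alpha}}{(1+\alpha t)^2-\alpha^2t^2q^2}\right]^{n/2}. \tag{9}
$$

Take $\alpha=1-q/2$. By Taylor's theorem, the numerator is at most

$$
1+(2-q)t+\tfrac12(2-q)(1-q)t^2.
$$

The denominator equals

$$
1+(2-q)t+\tfrac14(2-q)^2(1-q^2)t^2.
$$

Since $(2-q)(1+q)\ge2$ on $[0,1]$, we obtain $E_Q(\Lambda_S\Lambda_{S'})^{1-q/2}\le1$.

By (4), eventually $\tilde\Lambda_S\le\kappa^{(1-\eta/2)s}$. Using this bound on the remaining factor $(\tilde\Lambda_S\tilde\Lambda_{S'})^{q/2}$ gives

$$
E_Q\tilde\Lambda_S\tilde\Lambda_{S'}\le\kappa^{(1-\eta/2)i}.
$$

Next take $\alpha=1$ in (9). Since $n\omega^2\le4H$ and $1-\omega^2\ge v$,

$$
E_Q\tilde\Lambda_S\tilde\Lambda_{S'}\le(1-\omega^2q^2)^{-n/2}\le e^{2Hq^2/v}\le\kappa^{C_1i^2/s}.
$$

Put $g(i)=\min\{(1-\eta/2)i,\ C_1i^2/s\}$. We have $P(|S\cap S'|=i)\le\binom si\kappa^{-i}$ and $\binom si\binom ij=\binom sj\binom{s-j}{i-j}$. Hence

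$$
D_j\le\binom sj\sum_{i=j}^s\binom{s-j}{i-j}\kappa^{g(i)-i}.
$$

The first claim follows from $g(i)-i\le-\eta j/2$.

For the second claim, put $\delta=\eta/4$. For all $i\ge j$,

$$
g(i)-i\le-j-\delta(i-j)+C_1j^2/(\delta^2s).
$$

Indeed, if $i\ge j/\delta$, then $g(i)-i\le-2\delta i\le-j-\delta i$. If $i<j/\delta$, then $g(i)\le C_1j^2/(\delta^2s)$ and $-i\le-j-\delta(i-j)$. Summing with the binomial theorem and using $(1+\kappa^{-\delta})^s\le\exp(s\kappa^{-\delta})$ gives the claim. ∎

### B.5 Listing part of the hidden set

**Lemma 5.** *In the construction of A.1, let $\mathcal A$ be a family of at most $M$ subsets of $[K]$, each of size $j$. Suppose $\mathcal A$ is determined by $Z$ and by randomness independent of $(Z,S^\circ)$. Then*

$$
P(\text{some member of }\mathcal A\text{ is contained in }S^\circ)\le2/\sqrt H+\sqrt{MD_j}.
$$

*Proof.* The first term bounds the probability that $S^\circ$ is not typical. For a $j$-set $I$, put $Y_I=E_S[\mathbf 1\{I\subset S\}\tilde\Lambda_S]$. By a union bound, a change of measure and Cauchy–Schwarz, the remaining probability is at most

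$$
E_Q\sum_{I\in\mathcal A}Y_I\le\Big(M\,E_Q\sum_{|I|=j}Y_I^2\Big)^{1/2}.
$$

Exactly $\binom{|S\cap S'|}{j}$ sets $I$ of size $j$ lie in both $S$ and $S'$. Thus $E_Q\sum_IY_I^2=D_j$. ∎
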